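# The limits of exchangeability in sparse and transitive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchangeable random graph model gives nodes i.i.d. latent variables and makes edges conditionally independent. Rohe and Qin (2013) showed that a sparse version keeps its transitivity only if the largest edge probability $p_{\max}$ does not vanish. This paper asks which sparse networks the model can then describe. It characterizes all local limits of the model, with no restriction on the latent space, the degree distribution, or the way the kernel changes with $n$. They are exactly the laws that can be obtained by sampling an arbitrarily small fraction of the nodes of a large network. Each has *Poisson boundaries*, a property equivalent to an explicit list of matrix inequalities. These inequalities are also sufficient when the size of the 2-connected cluster at a typical node has all exponential moments.

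That hypothesis is sharp, because no single exponential moment suffices. The divide found by Rohe and Qin also governs computation. If $p_{\max}\to0$, an algorithm approximates the range of any local statistic over the model. Under any fixed positive bounds on $p_{\max}$ and the expected degree, no algorithm does. The two negative results use the disproof of the Aldous–Lyons conjecture.

## Introduction

Many statistical models for networks share one form. Each node receives a latent variable, independently of the others, and each pair then tosses its own coin. The Stochastic Blockmodel, the latent space model and the graphon model are examples. The usual justification is the Aldous–Hoover theorem. That theorem concerns infinite arrays, whose graphs are dense or empty, so it does not justify the form for a finite sparse graph.

Rohe and Qin (2013) note this gap and adopt the form as a working model. They then identify a regime in which it is both sparse and transitive. The kernel changes with $n$, some edge probabilities stay bounded below, and the blocks stay small. This leaves a question. *In that regime, what does the working model assume about a network?* If it imitates every sparse network, the assumption is harmless. If it does not, one would like a complete list of its observable consequences.

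The first part of this paper shows that the model describes a sparse network exactly when the network looks like a vanishingly small node sample from a larger one. It also extracts an explicit necessary condition. The second part shows that (1) this condition is sufficient when the transitive clusters are small, (2) the meaning of "small" cannot be relaxed, and (3) in general, no algorithm can determine which statistics the model can match, even approximately.

### 0.1 Preliminaries

Graphs are simple and undirected, and every node has finite degree. A **law** is the distribution of a connected rooted graph $(G,o)$, up to isomorphism. The ball $B_r$ is the rooted subgraph induced by the nodes within distance $r$ of $o$. Laws converge if the distribution of $B_r$ converges for every $r$.

A finite graph, random or not, defines a law by choosing a uniform root and keeping its component. Limits of such laws are **sofic**. A law is **unimodular** if
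$$E\sum_{u} h(G,o,u)=E\sum_u h(G,u,o)$$
for every nonnegative measurable function $h$ of doubly rooted graphs. It is enough to check this for $h$ supported on adjacent pairs, and every sofic law is unimodular (Aldous and Lyons, 2007).

The **$\epsilon$-sample** of a law keeps the root, keeps each other node independently with probability $\epsilon$, and returns the root's component in the induced subgraph.

### 0.2 Statistical models for sparse networks

**Definition 1.** An **exchangeable model** on $n$ nodes consists of a probability space $(\Omega,\pi)$ and a symmetric measurable kernel $W:\Omega^2\to[0,1]$. Draw $\xi_1,\dots,\xi_n$ i.i.d. from $\pi$. Given these variables, join each pair $\{i,j\}$ independently with probability $W(\xi_i,\xi_j)$. Write $p_{\max}=\sup W$.

When $\Omega$ is finite, this is the Stochastic Blockmodel.

**Definition 2.** An **exchangeable limit** is a limit of the laws of exchangeable models whose sizes tend to infinity. The triple $(\Omega,\pi,W)$ may change arbitrarily along the sequence.

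### 0.3 Previous research

The closest work falls into four groups.

1. *Dense graphs.* Lovász and Szegedy (2006) characterize the subgraph densities of graphons by positive semidefiniteness. Diaconis and Freedman (1980) compare finite exchangeability with i.i.d. sampling, and Lauritzen, Rinaldo and Sadeghi (2018) study finite exchangeability for networks. At the scale of these limit theories, a network of bounded degree is empty.

2. *Particular sparse models.* Kernels of the form $\kappa/n$ give multitype Poisson branching processes (Bollobás, Janson and Riordan, 2007). Transitive limits are known for spatial kernels (van der Hofstad, van der Hoorn and Maitra, 2023) and for random intersection graphs (Kurauskas, 2022). Ouadah, Robin and Latouche (2020) test a specified kernel against the degrees. These papers start from a given family of kernels.

3. *Other limit theories.* Graphexes are also tied to node sampling, at the scale where finitely many edges survive (Borgs, Chayes, Cohn and Veitch, 2019). Frenkel (2018) studies degree-normalized subgraph densities like those in Appendix B.4, and constructs limit objects when short cycles are negligible.

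4. *Soficity and decidability.* Unimodular trees are sofic (Elek and Lippner, 2010; Benjamini, Lyons and Schramm, 2015). General unimodular networks need not be, and the optimum of a local test over finite networks cannot be approximated by an algorithm (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025).

To my knowledge, the set of all exchangeable limits has not been characterized before. Theorem 1 is modeled on the theorem that a point process is a Cox process exactly when it is an $\epsilon$-thinning for every $\epsilon$ (Mecke, 1968; Kallenberg, 1975). A graph has no ambient space on which to place an intensity, so the larger network has to be built from pattern counts.

## 1. Boundaries in sparse exchangeable random graph models

This section defines the boundary condition, restates it as matrix inequalities in Proposition 1, and characterizes exchangeable limits in Theorem 1.

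A **pattern** is a connected graph $F$ on $[k]=\{1,\dots,k\}$. A **copy** of $F$ in $(G,o)$ is a list of distinct nodes $v_1=o,v_2,\dots,v_k$ such that $v_i$ and $v_j$ are adjacent exactly when $ij$ is an edge of $F$. Let $\mathcal S_k$ be the set of nonempty subsets of $[k]$. The **boundary** of the copy is the vector $X$ with coordinates
$$X_S=\#\big\{u\notin\{v_1,\dots,v_k\}:\ \{i: u\text{ is adjacent to }v_i\}=S\big\},\qquad S\in\mathcal S_k .$$
For a single node, the boundary is its degree. For an edge, $X_{\{1,2\}}$ counts the triangles through that edge. This is the statistic $T_{ij}$ in the clustering algorithm of Rohe and Qin.

For a law $\mu$, let $N_\mu(F,x)$ be the expected number of copies of $F$ with boundary $x$. It is always finite. Write
$$\operatorname{Poi}(x;\Lambda)=\prod_{S}e^{-\Lambda_S}\frac{\Lambda_S^{x_S}}{x_S!}.$$

**Definition 3.** A law $\mu$ has **Poisson boundaries** if, for every pattern $F$, there is a measure $M_F$ on $[0,\infty)^{\mathcal S_k}$ such that
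$$N_\mu(F,x)=\int \operatorname{Poi}(x;\Lambda)\,M_F(d\Lambda)\quad\text{for all }x. \tag{1}$$

The measure $M_F$ may have infinite mass, so heavy-tailed degrees are allowed. Below, $e_S$ is a coordinate vector and $x!=\prod_S x_S!$.

**Proposition 1.** *Put $m_F(x)=x!\,N_\mu(F,x)$. The law $\mu$ has Poisson boundaries if and only if, for all $F$ and $S$, the matrices*
$$\big[m_F(x+y)\big]_{x,y}\qquad\text{and}\qquad\big[m_F(x+y+e_S)\big]_{x,y}$$
*are positive semidefinite.*

**Theorem 1.** *Let $\mu$ be unimodular.*

1. *$\mu$ has Poisson boundaries if and only if, for every $\epsilon\in(0,1)$, it is the $\epsilon$-sample of a unimodular law. That law is unique. Call it the **parent** $\mu^{(\epsilon)}$.*
2. *$\mu$ is an exchangeable limit if and only if it has Poisson boundaries and all of its parents are sofic.*
3. *If exchangeable models on $n$ nodes converge to $\mu$, then the same models on $\lfloor n/\epsilon\rfloor$ nodes converge to $\mu^{(\epsilon)}$.*

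The appendix contains the proofs. By parts 1 and 2, a law is an exchangeable limit exactly when it is an $\epsilon$-sample of a sofic law for every $\epsilon$. Part 3 is an identification result. Two sequences of models with the same local limit keep a common limit when the number of nodes is multiplied by any fixed factor.

### 1.1 Implications for the Stochastic Blockmodel

The small-block regime is universal. The proof of Theorem 1 obtains every exchangeable limit from Stochastic Blockmodels whose blocks have bounded expected size.

The block sizes must be random, however. In the four parameter model of Rohe and Qin, each block has exactly $s\ge2$ nodes. With in-block probability $p>0$ and out-of-block probability $c_0/n$, the limiting degree is $\operatorname{Bin}(s-1,p)+\operatorname{Poi}(c_0)$. Its variance is less than its mean, which (1) forbids. No latent space of any dimension reproduces this law, although the version with i.i.d. block labels satisfies Definition 1.

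Models that scatter edge-disjoint triangles over a sparse graph (Newman, 2009) fail for a similar reason. In their limits, $T_{ij}$ takes the value one but never two. A Poisson mixture cannot do that.

## 2. Small clusters (characterization + counterexample)

Theorem 1 has one condition that can be read from $\mu$ and one that concerns its parents. This section determines when the second can be dropped.

Call a maximal 2-connected subgraph a **cluster**. Every triangle lies in a cluster, so the clusters carry all of the transitivity. Let $Z$ be the supremum of the number of nodes in a finite 2-connected subgraph containing the root. Set $Z=1$ if the root lies on no cycle.

**Theorem 2.** *Let $\mu$ be unimodular.*

1. *Suppose that $\mu$ has Poisson boundaries and $E_\mu e^{\beta Z}<\infty$ for some $\beta\ge1$. Then there is an exchangeable limit whose distribution of $B_r$ is, for every $r$, within total variation distance*
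$$E_\mu\min\{1,\;2e^{-\beta}|B_r|\}$$
*of its distribution under $\mu$.*
2. *Suppose that $E_\mu e^{\beta Z}<\infty$ for every $\beta$. Then $\mu$ is an exchangeable limit if and only if it has Poisson boundaries.*

Part 2 covers every locally tree-like network, whatever its degrees. It also covers transitive networks built from groups of bounded or Poisson size that are linked, or overlap, in a tree-like way. For these networks, Proposition 1 is the complete list of local consequences of Definition 1.

**Remark.** Patterns of unbounded size are needed. Replace each node of an $m$-cycle by a clique of independent $\operatorname{Poi}(1)$ size, and join neighboring cliques completely. If all $m$ cliques are nonempty, use instead a cycle of $2m$ cliques in which the sizes repeat with period $m$. Take many independent copies of the result. This last modification does not change $N(F,\cdot)$ when $2k+2<m$, so (1) holds for those patterns. When $F$ is the $2m$-cycle, $X_{\{1,2,3\}}$ and $X_{\{m+1,m+2,m+3\}}$ are always equal and sometimes positive. This violates (1).

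The next theorem shows that "every $\beta$" cannot be weakened.

**Theorem 3.** *For every $\beta<\infty$ there is a sofic law with Poisson boundaries that is not an exchangeable limit, and whose entire root component $G$ satisfies $Ee^{\beta|G|}<\infty$.*

This network is a disjoint union of small finite graphs, and it satisfies every inequality in Proposition 1. The obstruction lies in its parents. It is a node sample of a uniquely determined infinite network that no finite network approximates.

## 3. Fitting the model with non-vanishing $p_{\max}$

Fix rational numbers $L>0$ and $p\in(0,1]$. Let $\mathcal E(L,p)$ be the set of limits of exchangeable models satisfying
$$p_{\max}\le p\qquad\text{and}\qquad n\int W(x,y)\,\pi(dy)\le L\ \text{ for all }x.$$
Define $\mathcal E(L,0)$ in the same way, with $p_{\max}\to0$. A **local statistic** is a finite rational linear combination of indicators $1\{B_r\cong B\}$.

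**Theorem 4.** *Consider the following task. Given a local statistic $f$ and a rational $\eta>0$, compute $\sup_{\mu\in\mathcal E(L,p)}E_\mu f$ to within $\eta$.*

1. *If $p=0$, an algorithm performs this task. Blockmodels with a computable number of blocks, independent of $n$, come within $\eta$ of the supremum.*
2. *For every fixed $L>0$ and $p>0$, no algorithm performs it.*

In particular, when $p>0$, no algorithm distinguishes target values that the model can match to within $\eta$ from those that it misses by $2\eta$. Such an algorithm would locate the supremum by a grid search. This holds even when $L<1$ and every component is finite.

For dense graphs, exact inequalities between subgraph densities are undecidable (Hatami and Norine, 2011), but the approximate problem is solvable. Here the approximate problem is unsolvable as well.

## 4. Discussion

Conditional independence given i.i.d. latent variables is a real restriction on a sparse network. Locally, it says that the observed nodes could be a negligible fraction of a larger population. When the transitive clusters have light tails, this amounts to the inequalities in Proposition 1. Their entries are expectations of bounded local statistics, so they can be examined by averaging over the nodes of one network.

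Keeping $p_{\max}$ away from zero makes each edge informative, which is the blessing described by Rohe and Qin. It also lets the kernel encode an arbitrary finite graph, and Theorems 3 and 4 show the cost of that freedom.

The counterexample in Theorem 3 is only as explicit as the non-sofic network used to build it. This dependence is unavoidable, because by Theorem 1 any counterexample has a non-sofic parent. The paper concerns local limits only. It does not address global structure or optimal rates for testing.

## Appendix A. Proofs for Section 1

Write $|x|=\sum_Sx_S$. In a copy with $|X|=j$, every node has degree less than $k+j$. Choosing the nodes along a spanning tree of $F$ shows that, in any rooted graph,
$$\#\{\text{copies of }F\text{ with }|X|=j\}\le(k+j)^{k-1}. \tag{2}$$
Define
$$\Psi^\mu_F(z)=\sum_xN_\mu(F,x)\prod_S(1-z_S)^{x_S},\qquad z\in(0,1]^{\mathcal S_k}.$$
By (2), this series converges and has a bound that depends only on $k$ and $z$.

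Write $\widehat M(z)=\int e^{-\langle z,\Lambda\rangle}M(d\Lambda)$. Condition (1) says that $\Psi^\mu_F=\widehat M_F$. Uniqueness of Laplace transforms shows that $M_F$ is unique. If $\mu$ is the $\epsilon$-sample of $\nu$, then
$$\Psi_F^\mu(z)=\epsilon^{k-1}\Psi_F^\nu(\epsilon z), \tag{3}$$
because a copy survives with probability $\epsilon^{k-1}$ and its boundary nodes survive independently.

### A.1 Proof of Proposition 1

Condition (1) says that $m_F$ is the moment sequence of a measure on the nonnegative orthant, namely $e^{-|\Lambda|}M_F$. This implies that both matrices are positive semidefinite.

For the converse, use the following theorem (Nussbaum, 1965; Lasserre, 2013). If these matrices are positive semidefinite and $\sum_{j\ge1} m_F(2je_S)^{-1/(2j)}=\infty$ for every coordinate $S$, then $m_F$ is the moment sequence of a measure on the orthant. By (2), $m_F(2je_S)\le(2j)!\,(k+2j)^{k-1}$, so each series diverges. ∎

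### A.2 Four lemmas

Call a pair $\alpha=(F,x)$ a **state**. It is **$r$-complete** if $x_S=0$ whenever $S$ contains a node at distance less than $r$ from node 1 in $F$. It is an **$r$-ball state** if, in addition, every node of $F$ is within distance $r$ of node 1.

**Lemma 1.** *For laws $\mu_n$ and $\mu$, the following are equivalent: (a) $\mu_n\to\mu$; (b) $N_{\mu_n}\to N_\mu$ pointwise; (c) $\Psi_F^{\mu_n}\to\Psi^\mu_F$ pointwise for every $F$.*

*Proof.* By (2), $N_\mu(F,x)$ is the expectation of a bounded function of $B_k$. So (a) implies (b).

The probability that $B_r\cong F$ is the sum of $N(F,x)$ over $r$-ball states $(F,x)$, divided by the number of rooted automorphisms of $F$. Under (b), Fatou's lemma gives $\liminf\mu_n(B_r\cong F)\ge\mu(B_r\cong F)$. These probabilities sum to one, so (a) follows.

Dominated convergence gives (c) from (b). Under (c), every subsequential limit of the coefficients defines the power series $\Psi_F^\mu$, which gives (b). ∎

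For $x_S>0$, call $(F',x')$ an **$S$-successor** of $(F,x)$ if $F'$ adds a node $k+1$ with neighbor set $S$, and
$$x_T=x'_T+x'_{T\cup\{k+1\}}+1\{T=S\}\qquad\text{for all }T\in\mathcal S_k .$$

**Lemma 2.** *A finite nonnegative function $N$ on states equals $N_\mu$ for a unimodular law $\mu$ if and only if*

*(i) its values on one-node states sum to one,*

*(ii) it is invariant under all relabelings of $[k]$, and*

*(iii) $x_SN(F,x)$ is the sum of $N$ over the $S$-successors of $(F,x)$.*

*Proof.* Every $N_\mu$ satisfies (i). It satisfies (iii) because a copy can be extended by any of its $x_S$ boundary nodes of type $S$. It is invariant under relabelings that fix node 1, and unimodularity extends this to (ii).

Now suppose that $N$ satisfies (i)–(iii).

**Construction.** For each state with $x\ne0$, fix a set $S$ with $x_S>0$ that contains a node as close to node 1 as possible. Define a Markov chain that moves from $\alpha$ to its $S$-successor $\alpha'$ with probability $N(\alpha')/(x_SN(\alpha))$. The chain stops if $x=0$.

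From any initial state, the chain becomes $r$-complete after finitely many steps. This follows by induction on $r$. Once the state is $r$-complete, the set of nodes within distance $r$ is fixed. These nodes have finitely many boundary neighbors, and each step adds one of them until the state is $(r+1)$-complete.

Start the chain from the distribution in (i). The union of its patterns is a connected rooted graph with finite degrees. Let $\mu$ be its law. Every boundary node is eventually added, so each visited state records the true boundary of its nodes.

**The counts of $\mu$.** Fix a state $\alpha$ on $k$ nodes and take $r\ge k$. Run the chain from $\alpha$ until it is first $r$-complete. It is then in an $r$-ball state $\omega$. Deleting nodes in reverse order recovers the path from $\omega$, so the transition probabilities telescope to give
$$N(\alpha)=\sum_\omega \frac{N(\omega)}{c(\alpha,\omega)}. \tag{4}$$
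Here $c(\alpha,\omega)$ is the product of the factors $x_S$ along the path. The sum is over all endpoints permitted by the rule, and neither it nor $c$ depends on $N$. If $N(\alpha)=0$, then (4) holds by (iii). The same identity holds for $N_\mu$. It is therefore enough to show that $N=N_\mu$ on ball states.

Let $\mathcal B$ be a class of $r$-ball states under relabelings that fix node 1. Both $N$ and $N_\mu$ are constant on $\mathcal B$. Started from (i), the chain first becomes $r$-complete in $\mathcal B$ with probability $c_{\mathcal B}N(\mathcal B)$, where $c_{\mathcal B}$ is the sum of $1/c$ over the permitted paths ending in $\mathcal B$. This constant is positive, because running the rule on a graph with that ball and boundary produces such a path.

Now run the rule on a graph drawn from $\mu$, choosing uniformly among the $x_S$ candidates at each step. A copy that follows a permitted path is selected with probability $1/c$. So this exploration ends in $\mathcal B$ with probability $c_{\mathcal B}N_\mu(\mathcal B)$. Both probabilities equal the $\mu$-probability that $B_r$ and its boundary have class $\mathcal B$. Hence $N=N_\mu$.

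**Unimodularity.** Consider the measure $E\sum_{u\sim o}1\{(G,o,u)\in\cdot\,\}$. Fix the class of the state formed by the nodes within distance $r$ of $\{o,u\}$, with $o$ and $u$ labeled 1 and 2. This event has measure $N(\alpha)$ divided by the number of automorphisms of $\alpha$ fixing 1 and 2. By (ii), exchanging the two roots does not change that number. As $r$ grows, these events form refining countable partitions into sets of finite measure, and they generate the $\sigma$-field. So the measure is symmetric in its two roots. ∎

**Lemma 3.** *Suppose $\mu_n\to\mu$, where either (a) $\mu_n$ is the law of an exchangeable model on $n$ nodes, or (b) $\mu_n$ is the $\epsilon_n$-sample of a law $\nu_n$, with $\epsilon_n\to0$. Then $\mu$ has Poisson boundaries.*

*In case (a), the functions $\Psi_F(z)$ of the same models on $\lfloor n/\epsilon\rfloor$ nodes converge to $\epsilon^{1-k}\widehat M_F(z/\epsilon)$.*

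*Proof.* For numbers $y_i\in[0,1]$ with sum $u$,
$$0\le e^{-u}-\prod_i(1-y_i)\le e^{-u}\sum_iy_i^2,\qquad e^{-u/2}\le\prod_i(1-y_i/4). \tag{5}$$
The middle bound follows from $(1-y)e^y\ge1-y^2$.

In case (a), condition on $\xi_1,\dots,\xi_k$. Let $P_F$ be the probability that these nodes induce $F$. Let $\theta_S$ be the probability that another node has neighbor set $S$ among them. Then
$$\Psi_F^{\mu_n}(z)=(n-1)\cdots(n-k+1)\;E\big[P_F\,(1-\langle z,\theta\rangle)^{n-k}\big].$$
Let $M_n$ be the distribution of $\Lambda=(n-k)\theta$, weighted by $(n-1)\cdots(n-k+1)P_F$. Apply (5) with $\sum y_i^2=u^2/(n-k)$, and use $u^2e^{-u}\le3e^{-u/2}$. This gives
$$0\le\widehat M_n(z)-\Psi_F^{\mu_n}(z)\le\frac{3}{n-k}\Psi_F^{\mu_n}(z/4)\longrightarrow0. \tag{6}$$

In case (b), put $M_n=\epsilon_n^{k-1}\sum_xN_{\nu_n}(F,x)\,\delta_{\epsilon_nx}$. Use (3) and (5), now with $\sum y_i^2\le\epsilon_nu$. This gives (6) with $\epsilon_n$ in place of $3/(n-k)$.

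In both cases, Lemma 1 shows that $\widehat M_n\to\Psi_F^\mu$ on $(0,1]^{\mathcal S_k}$. In particular, $\int e^{-\delta|\Lambda|}dM_n$ is bounded for each $\delta>0$. So $(M_n)$ is vaguely precompact. Along any subsequence with vague limit $M_F$, the same bounds give $\widehat M_n(z)\to\widehat M_F(z)$ for every $z$ with positive coordinates. Thus $\widehat M_F=\Psi^\mu_F$. This determines $M_F$, so the whole sequence converges.

In case (a), changing $n$ to $\lfloor n/\epsilon\rfloor$ multiplies $\Lambda$ by $\epsilon^{-1}+o(1)$ and the weight by $\epsilon^{1-k}+o(1)$. Apply (6) to the enlarged models. The last claim follows because Laplace transforms are monotone and $\widehat M_F$ is continuous. ∎

For a law $\nu$ and $a>0$, define the **blow-up** $\nu[a]$ as follows. Replace each node by a clique of independent $\operatorname{Poi}(a)$ size. Add one extra node to the root's clique and make it the root. Join the cliques of adjacent nodes completely, and keep the root's component.

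Size-biasing a Poisson variable adds one to it, so blow-ups preserve unimodularity. The $\epsilon$-sample of $\nu[a]$ is $\nu[\epsilon a]$.

**Lemma 4.** *If $\nu$ is sofic, then $\nu[a]$ is an exchangeable limit. If $\mu$ is the $(1-e^{-a})$-sample of $\nu$, then the distributions of $B_r$ under $\mu$ and $\nu[a]$ are within $E_\mu\min\{1,a|B_r|\}$ in total variation.*

*Proof.* First let $\nu$ come from a finite graph $G$. Take the $K$ nodes of many disjoint copies of $G$ as equally likely blocks. Put $W=1$ on equal or adjacent blocks and $W=0$ elsewhere. As $n/K\to a$, the block sizes become independent $\operatorname{Poi}(a)$ variables, so the limit is $\nu[a]$. The map $\nu\mapsto\nu[a]$ is continuous, and the exchangeable limits form a closed set. Laws of random finite graphs are approximated by disjoint unions. The first claim follows.

The nodes with nonempty cliques form the sample $\mu$. Given this sample, each of its cliques has more than one node with probability at most $a$. If no clique in $B_r$ has more than one node, the two balls agree. ∎

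### A.3 Proof of Theorem 1

**Part 1.** If $\mu$ is an $\epsilon$-sample for every $\epsilon$, then Lemma 3(b) gives Poisson boundaries. By (3), $\mu$ determines the parent's power series on an open set. So the parent is unique.

Conversely, assume (1) and define
$$N^{(\epsilon)}(F,x)=\epsilon^{1-k}\int\operatorname{Poi}(x;\Lambda/\epsilon)\,M_F(d\Lambda).$$
This is finite because $\widehat M_F$ is finite on the open orthant. We check the conditions of Lemma 2.

The measure for the one-node pattern has mass one, which gives (i). Uniqueness of $M_F$ and unimodularity of $\mu$ give (ii).

For (iii), let $F'$ add a node with neighbor set $S$, and put $(Q\Lambda')_T=\Lambda'_T+\Lambda'_{T\cup\{k+1\}}$. Sums of independent Poisson variables are Poisson, so (iii) for $N_\mu$ reads
$$\int\Lambda_S\operatorname{Poi}(x-e_S;\Lambda)\,M_F(d\Lambda)=\int\operatorname{Poi}(x-e_S;Q\Lambda')\,M_{F'}(d\Lambda').$$
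By (2), the generating functions of both sides converge. Uniqueness of Laplace transforms makes these identities equivalent to
$$Q_*M_{F'}=\Lambda_S\,M_F . \tag{7}$$
Now dilate every measure by $1/\epsilon$, and multiply the measure of each $k$-node pattern by $\epsilon^{1-k}$. Equation (7) is preserved, because $F'$ has one more node than $F$ and $\Lambda_S$ is linear. So $N^{(\epsilon)}$ satisfies (iii).

Lemma 2 gives a unimodular law $\mu^{(\epsilon)}$ with $\Psi_F(z)=\epsilon^{1-k}\widehat M_F(z/\epsilon)$. By (3), its $\epsilon$-sample is $\mu$.

**Part 3** follows from this formula and Lemmas 1 and 3.

**Part 2.** An exchangeable limit has Poisson boundaries by Lemma 3, and its parents are sofic by part 3. Conversely, suppose that all parents are sofic. Apply Lemma 4 to $\mu^{(\epsilon)}$ with $\epsilon=1-e^{-a}$, and let $a\to0$. The resulting exchangeable limits converge to $\mu$. ∎

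## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Theorem 2

The proof uses the following theorem of Elek and Lippner (2010); see also Benjamini, Lyons and Schramm (2015). *A unimodular tree of bounded degree, with node marks from a finite set, is a local limit of finite marked graphs.*

**Finite clusters imply soficity.** Let $\nu$ be unimodular with all clusters finite. Delete the edges of clusters with more than $D$ nodes, and the edges at nodes of degree above $D$. The resulting laws are unimodular and converge to $\nu$ as $D\to\infty$. So assume that degrees and cluster sizes are at most $D$, where $D\ge2$.

Choose a uniform spanning tree in each cluster. Together with the edges on no cycle, these form a spanning tree $T$. Neighbors in the graph are at distance less than $D$ in $T$.

Color the nodes greedily, in the order of i.i.d. uniform labels, so that distinct nodes within $T$-distance $2D$ have different colors. This uses boundedly many colors. Mark each node with its color and the set of colors of its neighbors in the graph. Two nodes are neighbors exactly when their $T$-distance is less than $D$ and each lists the other's color. The marked tree is unimodular. Applying this local rule to its finite approximations shows that $\nu$ is sofic.

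**The parent has finite clusters.** Put $a=2e^{-\beta}<1$ and $\epsilon=1-e^{-a}$, so that $\epsilon>a/2=e^{-\beta}$. Suppose that $Z=\infty$ with positive probability under $\mu^{(\epsilon)}$. On this event, the root lies in 2-connected subgraphs of arbitrarily large finite size $m$. Each survives sampling with probability $\epsilon^{m-1}$. So the conditional expectation of $e^{\beta Z}$ in the sample is at least
$$\sup_m\ \epsilon^{m-1}e^{\beta m}=\infty,$$
a contradiction.

Hence $Z<\infty$ at the root. By unimodularity, the same holds at every node. All clusters of $\mu^{(\epsilon)}$ are therefore finite, and it is sofic. Lemma 4 gives part 1.

For part 2, let $\beta\to\infty$ and use the fact that the exchangeable limits form a closed set. Necessity is in Theorem 1. ∎

### B.2 Encoding permutations in a blockmodel

A **subgroup test** consists of a finite set $\mathcal W$ of words in the free group on $d$ generators and a function $g$ from subsets of $\mathcal W$ to $[0,1]\cap\mathbb Q$. Its value on permutations $\sigma_1,\dots,\sigma_d$ of a finite set $V$ is
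$$\frac1{|V|}\sum_{v\in V}g\big(\{w\in\mathcal W:w(\sigma)v=v\}\big).$$
Let $\operatorname{val}$ be the supremum over all finite $V$ and all permutations. The value on a unimodular random Schreier graph of the free group is defined in the same way, as an expectation at the root.

The following theorem is used without proof (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025).

> **(U1)** No algorithm takes a subgroup test and a rational $\eta>0$ and returns $\operatorname{val}$ to within $\eta$.
>
> **(U2)** For some subgroup test, there is a unimodular random Schreier graph whose value exceeds $\operatorname{val}$.

**Lemma 5.** *From a subgroup test one can compute integers $\gamma,D,R$ and a rule defining, for each $c\in[0,1]$, a function $f_c$ of $B_R$ with $|f_c|\le1$, such that:*

*(a) If $c\ge\operatorname{val}$, then $E f_c\le0$ under every sofic law.*

*(b) Each unimodular Schreier graph, of value $v$, gives a unimodular law $\nu$ with degrees at most $D$ such that, for all $a>0$,*
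$$E_{\nu[a]}f_c\ \ge\ \frac{1-e^{-a}}a\Big(\frac{v-c}\gamma-2D^{R+1}e^{-a}\Big). \tag{8}$$
*If the Schreier graph is a finite graph, then $\nu$ is the law of a finite graph.*

*Proof.* **Encoding.** We use the standard device of recording labels by pendant leaves. Replace each arrow $u\to\sigma_iu$ by three edges through two new nodes. Attach $2i$ leaves to the first new node and $2i+1$ leaves to the second. Attach one leaf to each original point.

The resulting graph $G$ is simple and has degrees at most $D=2d+3$. No two of its nodes have the same closed neighborhood. It has $\gamma=2+\sum_{i\le d}(4i+3)$ nodes per original point. Choose the root uniformly among the $\gamma$ nodes belonging to the old root. This defines $\nu$.

**Decoding.** Given any graph, first merge each class of nodes with equal closed neighborhoods into a single node. In the reduced graph, label each node by its number of neighbors of degree one. Call the nodes with label 1 *points*. Draw an $i$-arrow from $u$ to $u'$ if a three-edge walk between them has labels $1,2i,2i+1,1$.

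A point is *regular* if it has exactly one incoming and one outgoing $i$-arrow for each $i$. Let $\ell$ be the maximum length of a word in $\mathcal W$. A point is *good* if all points within $\ell$ arrows of it, in either direction, are regular.

At a good point, evaluate $g$ by following the arrows, and give the point score $g-c$. Give other points score $-c$ and all remaining nodes score 0. Let $f_c$ be the score of the root's class divided by the size of that class. The score depends on a ball of some computable radius $R-1$ in the reduced graph. So $f_c$ depends only on $B_R$.

**Proof of (a).** In a finite graph, the $i$-arrows between regular points form a partial injection. Extend it to a permutation of all the points. This does not change the evaluation of $g$ at any good point. Since $g\ge0$, the sum of $f_c$ over all roots is at most
$$(\operatorname{val}-c)\cdot\#\{\text{points}\}\le0 .$$
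The inequality passes to limits because $f_c$ is bounded and local.

**Proof of (b).** In $G$ itself, decoding recovers the Schreier graph. So the mean score of the root is $(v-c)/\gamma$.

In the blow-up, let $J\sim1+\operatorname{Poi}(a)$ be the size of the root's clique. Always $|f_c|\le1/J$. If every other clique within distance $R$ is nonempty, then merging recovers the ball of radius $R-1$ in $G$, and $f_c$ is the original score divided by $J$. This event is independent of $J$ and fails with probability at most $D^{R+1}e^{-a}$. Since $E(1/J)=(1-e^{-a})/a$, inequality (8) follows. ∎

### B.3 Proof of Theorem 3

Apply Lemma 5 to the Schreier graph in (U2), with $c=\operatorname{val}$. For large $a$, the right side of (8) is positive, so $\nu[a]$ is not sofic.

For every $a>0$ and every $\epsilon$, the law $\nu[a]$ is the $\epsilon$-sample of the unimodular law $\nu[a/\epsilon]$. By Theorem 1, it has Poisson boundaries and these laws are its parents. Some parents are not sofic, so $\nu[a]$ is not an exchangeable limit.

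Now take $a$ small and put $\lambda=(D+1)a$. The root's component is dominated by a branching process with $\operatorname{Poi}(\lambda)$ offspring. Therefore
$$P(|G|>j)\le P\big(\operatorname{Poi}(j\lambda)\ge j\big)\le(e\lambda)^j .$$
If $\lambda<e^{-1-\beta}$, then $Ee^{\beta|G|}<\infty$. Finally, in a unimodular law on finite graphs, the root is uniform in its component. Such a law is sofic. ∎

### B.4 Proof of Theorem 4

For a pattern $F$ on $k$ nodes, let $t_\mu(F)$ be the expected number of injective edge-preserving maps from $F$ into $G$ that send 1 to the root. Let $\mathcal C_L$ be the set of laws with $t_\mu(F)\le L^{k-1}$ for every $F$. In an exchangeable model,
$$t(F)=(n-1)\cdots(n-k+1)\;E\prod_{ij\in F}W(\xi_i,\xi_j). \tag{9}$$
Integrating along a spanning tree shows that the models of Section 3 lie in $\mathcal C_L$.

**Lemma 6.** *The set $\mathcal C_L$ is compact. Uniformly on $\mathcal C_L$, and to any given accuracy, one can compute (a) a local statistic whose expectation approximates a given $t(F)$, and (b) a finite rational combination of the $t(F)$ that approximates the expectation of a given local statistic.*

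*Proof.* Any $j$ nodes of $B_r$ lie in a subtree that contains the root and has at most $rj+1$ nodes. Hence $E|B_r|^j$ has a computable bound in terms of $r,j,L$. This gives tightness. The set is closed by Fatou's lemma, so it is compact.

The count defining $t(F)$ is a function of $B_k$ bounded by $|B_k|^k$. Setting it to zero when $|B_k|>m$ changes its mean by at most $E|B_k|^{k+1}/m$. This proves (a).

For (b), it is enough to treat $1\{B_r\cong F\}$. Given a copy of $F$, let $Y$ count the outside nodes adjacent to its nodes at depth less than $r$. Up to the number of rooted automorphisms, the indicator is the sum of $1\{Y=0\}$ over copies. Bonferroni's inequality gives
$$\Big|1\{Y=0\}-\sum_{j<m}(-1)^j\binom Yj\Big|\le\binom Ym .$$
Summed over copies, the right side has expectation at most $L^{k-1}(kL)^m/m!$, which tends to zero. Summed over copies, each $\binom Yj$ is a rational combination of counts of copies of patterns on $k+j$ nodes. Inclusion–exclusion over non-edges expresses their expectations in terms of $t$. ∎

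In particular, a sequence in $\mathcal C_L$ converges if and only if all of its values $t(F)$ converge.

**Proof of part 1.** If $F$ contains a cycle, then (9) gives $t(F)\le p_{\max}L^{k-1}\to0$. By Lemma 6, it remains to optimize a linear combination of $t(T)$ over trees $T$ with at most $m$ nodes.

Put $\kappa=nW$, viewed as an integral operator on $(\Omega,\pi)$. For rooted trees, define $h_T:\Omega\to[0,\infty)$ recursively:

- $h_T=1$ for a single node;
- $h_T=\kappa h_{T'}$ if the root has one child, with subtree $T'$;
- $h_T=h_{T_1}h_{T_2}$ if $T$ glues two smaller trees at their roots.

Then $t(T)=\int h_T\,d\pi+o(1)$, and $h_T\le H:=\max(1,L)^m$.

The next step follows the idea of color refinement (compare Grebík and Rocha, 2022). Partition $\Omega$ so that each of these finitely many functions varies by at most $\delta$ on each cell. The number of cells is at most a computable $K=K(m,L,\delta)$. Discard null cells, and let $\bar\kappa$ average $\kappa$ over pairs of cells. Its row integrals are still at most $L$. Define $\bar h_T$ from $\bar\kappa$.

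If $h$ is constant on cells, then $\bar\kappa h$ is the cell average of $\kappa h$. So the errors $\Delta_T=\|\bar h_T-h_T\|_\infty$ satisfy
$$\Delta_T\le L\Delta_{T'}+\delta\qquad\text{and}\qquad \Delta_T\le H(\Delta_{T_1}+\Delta_{T_2})$$
in the two recursive cases. Every error is therefore at most a computable multiple of $\delta$.

Conversely, any $K$-block kernel $\bar\kappa$ with row integrals at most $L$ gives a member of $\mathcal E(L,0)$, by taking $W=\bar\kappa/n$. So, to any desired accuracy, the supremum is that of a bounded polynomial over a semialgebraic set of $K$-block parameters. Tarski's decision procedure computes it.

**Proof of part 2.** Suppose that an algorithm exists for one pair $(L,p)$ with $p>0$. Given a rational $L'>0$, put $b=pL'/L$. Replace each model $(n,W)$ by $(\lfloor bn\rfloor,W/p)$. By (9) and Lemma 6, this maps $\mathcal E(L,p)$ into $\mathcal E(L',1)$, with
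$$t(F)\longmapsto b^{\,k-1}p^{-e(F)}\,t(F),$$
where $e(F)$ is the number of edges. The reverse replacement $(n,W)\mapsto(\lfloor n/b\rfloor,pW)$ shows that the map is onto.

By Lemma 6, we can convert a local statistic on $\mathcal E(L',1)$ into a combination of the $t(F)$, rescale the coefficients, and convert back to a local statistic on $\mathcal E(L,p)$. This gives an algorithm for $\mathcal E(L',1)$ that takes $L'$ as an input. It also applies to $f_c$ for rational $c$, because the bound on $E|B_R|$ lets us discard large balls with controlled error.

Now take a subgroup test and rationals $c\in[0,1]$ and $\eta>0$. Choose an integer $a\ge1$ with $2D^{R+1}e^{-a}\le\eta/(2\gamma)$, and put $L'=a(D+1)$.

- If $\operatorname{val}\le c$, then $Ef_c\le0$ throughout $\mathcal E(L',1)$, by Lemma 5(a).
- If $\operatorname{val}>c+\eta$, encode finite permutations with value above $c+\eta$. The blockmodel in Lemma 4 shows that $\nu[a]\in\mathcal E(L',1)$. By (8), $E_{\nu[a]}f_c\ge\eta/(4a\gamma)$.

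The algorithm distinguishes these two cases. Running it over a grid of values of $c$ approximates $\operatorname{val}$ to any accuracy, which contradicts (U1). ∎
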